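# Zeroth-order Weakly Convex Optimization Costs ρΔ/ε² Mean Estimations in Every Nondegenerate Norm, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of samples needed to find an $\varepsilon$-stationary point of the Moreau envelope of a $\rho$-weakly convex composite problem with initial gap $\Delta$. Each sampled loss may be evaluated at $m+1$ points, and near the feasible set its gradients lie in a symmetric convex body $K$ of radius $G$. We show that this number is $\rho\Delta/\varepsilon^2$ times the cost of estimating the mean of a distribution on $K$ from $m$ linear measurements per sample, up to polylogarithmic factors in the count and in the accuracy. The upper bound holds for every $K$. The lower bound holds for all randomized algorithms. It requires that $K$ contain a Euclidean ball of polylogarithmic dimension and radius $G/\mathrm{polylog}$, and that $G/\varepsilon$ and $\rho\Delta/\varepsilon^2$ exceed polylogarithmic thresholds. In this range, the factor $d^2$ in the rate of ZEMA can be replaced by $\sqrt d$ and, up to logarithms, by nothing smaller. For $\ell_1$-bounded gradients in high dimension, the two-point complexity is $\widetilde\Theta(\varepsilon^{-6})$.

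***Keywords***: Lower bounds, zeroth-order methods, weakly convex, Moreau envelope, mean estimation.

## 1 Introduction

Nazari, Tarzanagh and Michailidis [1] proposed two adaptive methods for weakly convex stochastic optimization, building on the analysis of Davis and Drusvyatskiy [2]; see also [3]. After $T$ samples in dimension $d$, they bound the squared gradient of a scaled Moreau envelope by $O(d/\sqrt T)$ for the first-order method FEMA, and by $O(d^2/\sqrt T)$ for the two-point method ZEMA. Several geometries meet in their analysis. Subgradients are bounded in $\ell_\infty$, the variance term involves their $\ell_1$ norm, the losses are Lipschitz in $\ell_2$, and curvature is measured by a matrix $Q$. How far the rates can be improved depends on which geometry is fixed. We give one answer that covers all of them.

Earlier lower bounds treat one geometry at a time. Duchi et al. [4] determined the price of multi-point feedback for convex problems in several norms; see also [5]. In the Euclidean norm, the first-order complexity of stationarity is known for smooth problems [6, 7] and for weakly convex ones [8, 9]. The closest work is that of Zhang et al. [10], who prove an $\Omega(d\varepsilon^{-4})$ zeroth-order bound for finding a small gradient inside a Euclidean query ball. They force the algorithm to learn a sequence of Gaussian directions and, unlike us, allow samples to be revisited. Their argument relies on an explicit Gaussian posterior. In general norms, Feldman, Guzmán and Vempala [11] reduce convex optimization to mean estimation. Our main result is a reduction in the opposite direction, which gains the factor $\rho\Delta/\varepsilon^2$ and needs no description of the hard distributions.

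| Gradient bound | Metric $Q$ | Values per sample | Optimal number of samples |
|---|---|---|---|
| in a nondegenerate body $K$ | $I$ | $m+1$ | $\rho\Delta\varepsilon^{-2}\times$ cost of mean estimation |
| $\ell_2$ norm at most 1 | $I$ | $m+1$ | $\rho\Delta\varepsilon^{-4}\,d/m$ |
| $\ell_\infty$ norm at most 1 | $I$ | $m+1$ | $\rho\Delta\varepsilon^{-4}\,d^2/m$ |
| $\ell_1$ norm at most 1 | $I$ | 2 | $\rho\Delta\varepsilon^{-4}\min\{d,\varepsilon^{-2}\}$ |
| $\ell_\infty$ norm at most 1 | $\mathrm{diag}(i^b)$, $1<b<2$ | 2 | $\rho\Delta\varepsilon^{-4}\min\{d,\varepsilon^{-2/(b-1)}\}^{2-b}$ |

*Table 1: Our results, up to polylogarithmic factors. Here $1\le m\le d$, and $d$, $1/\varepsilon$ and $\rho\Delta/\varepsilon^2$ exceed polylogarithmic thresholds. Theorems 4 and 7 make the first row precise. The diameter of the feasible set is not prescribed.*

**Contributions.**

(i) *A lower bound in every nondegenerate norm.* Theorem 7 turns any hard mean estimation problem into a smooth problem on a compact convex set in which it must be solved about $\rho\Delta/\varepsilon^2$ times. The main obstacle is that exact function values let the algorithm test guesses of the mean. Lemma 5 overcomes this by converting hardness of estimation into hardness of producing a long list of guesses.

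(ii) *A matching upper bound without smoothness.* Theorem 4 shows that nonsmooth losses cost no more, up to logarithms. It rests on a scaling law for mean estimation that holds for every body (Lemma 2).

(iii) *Explicit rates.* We evaluate the general formula in the geometries of [1], obtaining Table 1.

**Outline.** Section 2 defines the two problems and proves the scaling law. Section 3 contains the upper and lower bounds. Section 4 treats examples, and Section 5 concludes. Two technical proofs are in the Appendix.

## 2 Mathematical preliminaries and notations

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $K=-K\subset\mathbb R^d$ is compact and convex with nonempty interior, $G=\max_{g\in K}\|g\|$, and $1\le m\le d$. The mean of a distribution $P$ is $\mu(P)$.

### 2.2 Weak convexity and the Moreau envelope

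A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. For closed, proper, $\rho$-weakly convex $\psi$, let
$$\psi_{1/(2\rho)}(x)=\min_y\{\psi(y)+\rho\|y-x\|^2\},$$
and let $\bar x$ be the minimizer. Then [2]
$$\nabla\psi_{1/(2\rho)}(x)=2\rho(x-\bar x)\in\partial\psi(\bar x).\tag{1}$$

The $(\rho,Q)$-weakly convex functions and scaled envelopes $\psi_{1/(2\rho),Q}$ of [1] use $\|Q^{1/2}\cdot\|$ in place of $\|\cdot\|$. In that setting we measure stationarity by $\|Q^{-1/2}\nabla\psi_{1/(2\rho),Q}\|$, as in [3]. The substitution $x\mapsto Q^{1/2}x$ reduces it to $Q=I$ and replaces $K$ by $Q^{-1/2}K$. Since $K$ is arbitrary, we take $Q=I$.

### 2.3 Mean estimation from linear measurements

Let $P$ be an unknown distribution on $K$. In each round a fresh $g\sim P$ is drawn, and a randomized *procedure* observes $m$ linear functionals of $g$, chosen using the past. In *batch* mode it chooses all $m$ at once. In *sequential* mode it sees each answer before choosing the next functional. We fix either mode for the whole paper.

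The risk of an estimate $\hat\mu$ is $\mathbb E\|\hat\mu-\mu(P)\|^2$. Let $\mathsf M(\varepsilon)$ be the least number of rounds that gives risk at most $\varepsilon^2$ for every $P$. Measuring $m$ random coordinates and multiplying by $d/m$ gives
$$\mathsf M(\varepsilon)\le\lceil dG^2/(m\varepsilon^2)\rceil.\tag{2}$$

Let $\mathcal P(\eta)$ be the set of distributions on $K$ whose mean has norm at most $\eta\in(0,\infty]$. The following lemma is proved in the Appendix.

**Lemma 1 (hard prior).** *If no $t$-round procedure has risk at most $\varepsilon^2$ on all of $\mathcal P(\eta)$, there is a finitely supported prior on $\mathcal P(\eta)$ under which every $t$-round procedure has average risk at least $\varepsilon^2/8$.*

We will twice use the *$B$-fold mixture* of such a prior. Draw $P_1,\dots,P_B$ from it independently and set $P=B^{-1}\sum_bP_b$. Each round then has an independent uniform label $b$ and draws its sample from $P_b$. We include the labels and the procedure's random seed in the transcript.

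The likelihood of the transcript is a product over rounds, and each factor involves a single $P_b$. Hence the $P_b$ are independent given the transcript. Write $\Sigma_b$ for the posterior covariance of $\mu(P_b)$. A procedure for $P_b$ alone can generate the whole transcript by simulating the other components, using real samples only in rounds labelled $b$.

**Lemma 2 (scaling law).** *For all $\varepsilon>0$ and integers $j\ge0$, we have $\mathsf M(5\cdot2^j\varepsilon)\le2\cdot4^{-j}\,\mathsf M(\varepsilon)$.*

*Proof.* Put $B=4^j$ and $t=\mathsf M(5\cdot2^j\varepsilon)$. We may assume $t\ge1$. Lemma 1 gives a prior with average risk at least $25B\varepsilon^2/8$ for $t-1$ rounds. Run any procedure on its $B$-fold mixture for at most $Bt/2$ rounds, and condition on the labels. At least $B/2$ labels occur fewer than $t$ times, and each of them satisfies $\mathbb E\operatorname{tr}\Sigma_b\ge25B\varepsilon^2/8$. By posterior independence, the average risk is at least
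$$B^{-2}\sum_b\mathbb E\operatorname{tr}\Sigma_b\ge25\varepsilon^2/16>\varepsilon^2 .$$
Thus $\mathsf M(\varepsilon)>Bt/2$. ∎

## 3 Algorithms and complexity analysis

We consider the composite problem $\min_x\psi(x)=f(x)+h(x)$, where $f(x)=\mathbb E_\xi F(x,\xi)$.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is $\rho$-weakly convex, $h$ is closed and convex, and $x_0\in\operatorname{dom}h$ satisfies $\psi(x_0)-\inf\psi\le\Delta$.

**Assumption 2.** For some $r_0>0$, all $\xi$, and all $x,y$ within distance $r_0$ of $\operatorname{dom}h$,
$$|F(x,\xi)-F(y,\xi)|\le\max_{g\in K}\langle g,x-y\rangle .$$

An algorithm knows $K,h,x_0,r_0,\rho,\Delta$ and $\varepsilon$. In each round a fresh $\xi$ is drawn, and the algorithm observes $F(\cdot,\xi)$ exactly at $m+1$ points of $\mathbb R^d$. The points are chosen in the mode fixed above, and $\xi$ is then discarded. ZEMA has $m=1$.

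Let $\mathsf T(\varepsilon)$ be the infimum of the worst-case expected number of rounds over randomized algorithms whose output satisfies $\mathbb E\|\nabla\psi_{1/(2\rho)}(\hat x)\|^2\le\varepsilon^2$ on every instance.

### 3.1 Upper bound

Function values can imitate linear measurements because a Lipschitz function is nearly affine at most scales, a principle familiar from [12]. The following lemma is proved in the Appendix.

**Lemma 3 (simulation).** *Let Assumptions 1–2 hold. Fix $x\in\operatorname{dom}h$, $\nu>0$, and a procedure with a bounded number of rounds. There is an algorithm that imitates it round for round, with output within total variation distance $\nu$ of the procedure's output on some distribution $P$ on $K$. Moreover, $\|2\mu(P)-\gamma\|\le\nu$ for a vector $\gamma$ satisfying*
$$f(y)\ge f(x)+\langle\gamma,y-x\rangle-\tfrac\rho2\|y-x\|^2-\nu\quad\text{for all }y.\tag{3}$$

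**Theorem 4 (upper bound).** *For every $K$ and $m$, if $\varepsilon\le G$ and $\varepsilon^2\le\rho\Delta$, then*
$$\mathsf T(\varepsilon)\le C\log^2(2G/\varepsilon)\,\frac{\rho\Delta}{\varepsilon^2}\,\mathsf M(\varepsilon/50).$$

*Proof.* We combine Lemma 2 with randomized multilevel estimation [13, 14]. Let $\varepsilon_j=2^j\varepsilon/10$, and let $J$ be the first index with $\varepsilon_J\ge G$. For $j<J$, let $Y_j\in K$ be an estimate with risk at most $\varepsilon_j^2$. By Lemma 2 it needs at most $2\cdot4^{-j}\mathsf M(\varepsilon/50)$ rounds. Put $Y_J=0$.

For each $j<J$, with probability $p_j=4^{j-J}$ return $Y=(Y_j-Y_{j+1})/p_j$. With the remaining probability return $Y=0$. Then
$$\|\mathbb EY-\mu(P)\|\le\varepsilon/10,\qquad\mathbb E\|Y\|^2\le\sum_{j<J}9\varepsilon_j^2/p_j\le36JG^2 ,$$
and the expected number of rounds is at most $CJ(\varepsilon/G)^2\,\mathsf M(\varepsilon/50)$.

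Apply Lemma 3 to the bounded output $2Y$, with $\nu\le\varepsilon^2/(32\rho)$ sufficiently small. At any $x\in\operatorname{dom}h$ we obtain $\hat g$ with $\|\mathbb E\hat g-\gamma\|\le\varepsilon/4$ and $\mathbb E\|\hat g\|^2\le CJG^2$. Take the step $x^+=\operatorname{prox}_{\alpha h}(x-\alpha\hat g)$ with $\alpha\le1/(2\rho)$.

The rest follows [2]. By (1), some $\bar\gamma\in\partial f(\bar x)$ satisfies $2\rho(x-\bar x)-\bar\gamma\in\partial h(\bar x)$. With $\delta=1-2\alpha\rho$, this says
$$\bar x=\operatorname{prox}_{\alpha h}(2\alpha\rho x+\delta\bar x-\alpha\bar\gamma).$$
Since $\|\bar\gamma\|\le G$, we have $\mathbb E\|\hat g-\bar\gamma\|^2\le V:=CJG^2$. Put $r=\|x-\bar x\|$. Inequality (3) and weak convexity give $\langle\gamma-\bar\gamma,x-\bar x\rangle\ge-\rho r^2-\nu$. By nonexpansiveness,
$$\begin{aligned}\mathbb E\|x^+-\bar x\|^2&\le\delta^2r^2+2\delta\alpha(\rho r^2+\nu+\varepsilon r/4)+\alpha^2V\\&\le(1-\alpha\rho)r^2+\alpha\varepsilon^2/(8\rho)+\alpha^2V .\end{aligned}$$
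Consequently
$$\mathbb E\psi_{1/(2\rho)}(x^+)\le\psi_{1/(2\rho)}(x)-\tfrac\alpha4\|\nabla\psi_{1/(2\rho)}(x)\|^2+\alpha\varepsilon^2/8+\rho\alpha^2V .$$
Choose $\alpha=\varepsilon^2/(16\rho V)$ and take $\lceil16\Delta/(\alpha\varepsilon^2)\rceil\le CJ\rho\Delta G^2/\varepsilon^4$ steps from $x_0$. Summing shows that the starting point of a uniformly chosen step meets the target. Multiplying by the cost of one step gives the bound. ∎

### 3.2 Lower bound

The lower bound needs a few long directions in $K$.

**Assumption 3.** For an integer $n\ge8$ and some $\kappa\ge1$, the body $K$ contains the centered Euclidean ball of radius $G/\kappa$ in a subspace of dimension $2n$.

Fix an $n$-dimensional subspace $A$ of that subspace, and let $\Pi$ be the orthogonal projection onto $A^\perp$.

**Lemma 5 (lists do not help).** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let Assumption 3 hold and let $\eta\le G/(4\kappa)$. Then there are a prior on $\mathcal P(\eta)$ and an integer $\tau\ge1$ with*
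$$\frac{c\,\mathsf M(3\eta)}{n\kappa^2\log^2(G/\eta)}\le\tau\le\frac{CdG^2}{\eta^2}$$
*such that, for any $\tau$-round procedure that outputs at most $2^{n/4}$ points, with probability at least $c_1$ all of them are farther than $c_1\eta/n$ from $\Pi\mu(P)$.*

*Proof.* **Localization.** Let $t_0\ge1$ be the least number of rounds giving risk at most $(\eta/16)^2$ on $\mathcal P(\eta)$. By (2), $t_0\le CdG^2/\eta^2$. We claim that
$$\mathsf M(3\eta)\le Ct_0\log^2(G/\eta).\tag{4}$$
Suppose $v\in K$ is within $r\ge2\eta$ of the mean. Then $(\eta/r)(g-v)$ has its law in $\mathcal P(\eta)$, so $t_0$ rounds estimate its mean within $\eta/8$ with probability at least $3/4$. Repeat $C\log(G/\eta)$ times and select an estimate within $\eta/4$ of a majority of the estimates. Its error is at most $3\eta/8$, except with probability $(\eta/G)^C$.

After rescaling and projecting onto $K$, we have replaced $r$ by $3r/8$. Start from $v=0$ and $r=G$, and stop when $r<2\eta$. The total failure probability is at most $\eta^2/G^2$, which proves (4).

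Put $a=2^{-11}$ and $t_1=\lceil4nG^2/(a\eta^2)\rceil$. By the argument for (2), $t_1$ rounds estimate the projection of the mean onto any given subspace of dimension at most $2n$ with risk at most $a\eta^2/2$.

**Case 1: $t_0\ge2t_1+2$.** Take $\tau=t_0-1-t_1\ge t_0/2$. Lemma 1 gives a prior on $\mathcal P(\eta)$ with average risk at least $a\eta^2$ for $t_0-1$ rounds. Use its $B$-fold mixture, where $B$ is a large constant multiple of $n$.

Call a subspace $V$ admissible if $V\supset A$ and $\dim V\le2n$. After $\tau$ rounds, define
$$v_b=\min_{V\text{ admissible}}\operatorname{tr}(\Pi_{V^\perp}\Sigma_b)\le\eta^2 .$$
A procedure for $P_b$ can use the posterior mean on $V^\perp$ for a minimizing $V$, and spend $t_1$ further rounds on $V$. Hence $\mathbb Ev_b\ge a\eta^2/2$. Call $b$ good if $v_b\ge a\eta^2/4$. Each $b$ is good with probability at least $a/4$. So, with probability at least $a/8$, there are at least $aB/8$ good indices. Fix such a transcript.

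Let $Z_b$ be the difference of two independent posterior draws of $\mu(P_b)$. The $Z_b$ are independent and symmetric, and $\|Z_b\|\le2\eta$. For good $b$ and admissible $V$ we have $\mathbb E\operatorname{dist}(Z_b,V)^2\ge a\eta^2/2$, and therefore
$$\mathbb P\big(\operatorname{dist}(Z_b,V)>\sqrt a\,\eta/2\big)\ge a/16 .$$
Scan the good indices in order, starting with $V=A$. When this event occurs, select $b$ and add $Z_b$ to $V$. Stop after $n$ selections. By a Chernoff bound and the choice of $B$, we make $n$ selections except with probability $2^{-n}$.

We now count sign patterns, as in Odlyzko's lemma [15]. Multiply the $Z_b$ by independent random signs. This changes neither their joint law nor the selection. Fix the signs of the unselected indices. Two different patterns on the selected indices give values of $\Pi\sum_b\pm Z_b$ that are more than $\sqrt a\,\eta$ apart, as one sees from the last index at which they differ. Hence
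$$\mathbb P\Big(\Big\|\Pi\sum_bZ_b\Big\|\le\sqrt a\,\eta/2\Big)\le2^{1-n}.$$
This event occurs whenever two independent posterior draws of $\Pi\mu(P)$ fall in the same ball of radius $\sqrt a\,\eta/(4B)$. Every such ball therefore has posterior probability at most $2^{(1-n)/2}$. The balls around the listed points have total probability at most $1/2$, so the list misses with overall probability at least $a/16$.

**Case 2: $t_0<2t_1+2$.** Let $e_1,\dots,e_n$ be an orthonormal basis of the orthogonal complement of $A$ in the subspace of Assumption 3. Put $\delta=\kappa\eta/G\le1/4$ and $\tau=\lfloor1/(8\delta^2)\rfloor$. By (4), $\tau$ has the required size.

Draw $\theta\in\{\pm1\}^n$ uniformly. Let $P_\theta$ give mass $(1\pm\delta\theta_i)/(2n)$ to $\pm(G/\kappa)e_i$. Its mean is $(\eta/n)\sum_i\theta_ie_i$, so distinct means are at least $2\eta/n$ apart. Since $\mathrm{KL}(P_\theta\|P_0)\le\delta^2$, the laws of $\tau$ samples under $P_\theta$ and $P_0$ are within total variation $1/4$. A list independent of $\theta$ comes within $\eta/(2n)$ of the mean with probability at most $2^{n/4-n}\le1/4$. So the actual list misses with probability at least $1/2$. ∎

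We next build a function that presents $N-1$ estimation problems in succession. Revealing one hidden direction at a time goes back to [6, 7], and a recursive construction in low dimension appears in [16]. Our function is a binary counter stored in $x\in A$. Each increment becomes visible only when a second variable $z\in A^\perp$ is near an unknown mean.

Let $N=2^L$ with $1\le L\le\sqrt n$. Split $A$ into $L$ orthogonal *registers* of dimension at least $\lfloor\sqrt n\rfloor$, and write $x=(x^0,\dots,x^{L-1})$. For $1\le k<N$, let $2^{\ell(k)}$ be the largest power of two dividing $k$, and let $\theta_k$ be a unit vector in register $\ell(k)$. Let $D\ge5$, let $S\subset A^\perp$ be a symmetric compact convex set of radius at most $D$, and let $\mu_1,\dots,\mu_{N-1}\in S$.

Fix a smooth nonincreasing $\chi$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Define
$$s(v)=\sqrt{1+\|v\|^2},\qquad\omega(z)=\chi\Big(\frac{\|z\|^2}{4D^2}\Big)z,\qquad\phi_{p,q}(a)=\int_{-\infty}^a\big(1-\operatorname{dist}(t,[p,q])\big)_+\,dt .$$
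The ramp $\phi_{p,q}$ vanishes up to $p-1$, has slope 1 on $[p,q]$, and equals $q-p+1$ from $q+1$ on. Put $b_\ell=(\ell+1)2^{\ell+2}$ and $\beta=3LD^2$. With $\ell=\ell(k)$, set
$$a_k=4\langle\theta_k,x^\ell\rangle-s(x^\ell),\qquad w_k=\phi_{2,b_\ell+1}(a_k)/b_\ell,\qquad R_k=\beta\,\phi_{1,b_\ell+2}(a_k).$$
Thus $a_k$ is concave and 5-Lipschitz, and $w_k$ rises from 0 to 1 as $a_k$ crosses $[1,b_\ell+2]$.

The sets $I_k=\{k-2^\ell,\dots,k+2^\ell-1\}$ are the internal nodes of the dyadic tree on $\{0,\dots,N-1\}$. Let $I_k^-$ and $I_k^+$ be the lower and upper halves of $I_k$. Set $\Phi_{\{N-1\}}=0$ and, for $1\le k<N$,
$$\Phi_{\{k-1\}}=2\chi(\|z-\mu_k\|^2)\,\phi_{-10,1}(a_k)+\langle\mu_k,\omega(z)\rangle,\tag{5}$$
$$\Phi_{I_k}=R_k+(1-w_k)\Phi_{I_k^-}+w_k\Phi_{I_k^+}.\tag{6}$$
Finally, let
$$f^0(x,z)=\sum_\ell s(x^\ell)+\tfrac12\|z\|^2-\Phi_{I_{N/2}}(x,z),\qquad\mathcal X^0=\{x:\max_\ell\|x^\ell\|\le b_L\}\times S .$$
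Leaf $j$ enters $\Phi_{I_{N/2}}$ with a weight $W_j(x)$, the product of the factors $w_k$ or $1-w_k$ along its path. These weights are nonnegative and sum to one, and $\sum_j\|\nabla W_j\|\le\sum_\ell10/b_\ell\le5$. For $j\ge1$, the product $W_j$ contains the factor $w_j$.

**Lemma 6 (properties of the counter).**

*(i) The gradient of $f^0$ is $CL^2D^2$-Lipschitz, $\|\nabla_xf^0\|\le CL^2D^2$, and $f^0(0)-\inf f^0\le CL^2D^2N$.*

*(ii) If $y\in\mathcal X^0$ and $\langle\nabla f^0(y),v\rangle\ge-\|v\|/2$ for all $v\in\mathcal X^0-y$, then $a_{N-1}(y)>6$.*

*Proof.* (i) The leaves are bounded in absolute value by $24+3D^2\le4D^2$. Also $\sum_{i<\ell}(b_i+2)\le b_\ell-2^{\ell+2}$. Hence, for $\ell=\ell(k)$,
$$|\Phi_{I_k^+}-\Phi_{I_k^-}|/b_\ell\le2D^2+\beta-\beta/L\le\beta-2 .\tag{7}$$
The same sum bounds the oscillation of $\Phi_{I_{N/2}}$ by $8D^2+\beta b_L$, which gives the gap.

Let $U_\ell$ and $U'_\ell$ bound the first and (almost everywhere) second derivatives of $\Phi_I$ along unit-speed lines, over nodes with $|I|=2^\ell$. Both are at most $CD$ for $\ell=0$. Differentiating (6) and using (7) gives
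$$U_{\ell+1}\le U_\ell+10\beta,\qquad U'_{\ell+1}\le U'_\ell+52\beta+20U_\ell/b_\ell .$$
Since $\sum_\ell1/b_\ell\le1/2$, both are at most $C\beta L$.

(ii) We descend from the root. Suppose we have reached $I_k$, with the $w$ of every ancestor locally constant and selecting the branch that leads to $I_k$. Put $\ell=\ell(k)$. The ancestors use higher registers, and $\Phi_{I_k}$ depends on $x^\ell$ only through $a_k$. So
$$\nabla_{x^\ell}f^0=\nabla s(x^\ell)-\lambda\nabla a_k,\qquad\lambda=\partial\Phi_{I_k}/\partial a_k .$$

It is impossible to have both $\lambda\ge2$ and $a_k\le b_\ell+2$. Indeed, for the feasible direction $v=b_L\theta_k-x^\ell$, concavity gives
$$\langle\nabla a_k,v\rangle\ge(3b_L-1)-(b_\ell+2)\ge2b_L\ge\|v\| .$$
Then $v\ne0$ and $\langle\nabla f^0,v\rangle\le-\|v\|$, contrary to the hypothesis.

Leaf (5) is nondecreasing in $a_k$, so (7) gives $\lambda\ge2$ whenever $a_k\in[1,b_\ell+2]$. Thus $a_k$ lies outside this interval, and $w_k$ is locally 0 or locally 1. The descent continues to a leaf of weight one.

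Suppose this leaf is $k-1$ with $k<N$. The path turned left at $I_k$, so $a_k<1$. On $S$ we have $\omega(z)=z$, and so
$$\nabla_zf^0=\big(1-4\chi'(\|z-\mu_k\|^2)\phi_{-10,1}(a_k)\big)(z-\mu_k).$$
The coefficient is at least 1. Testing the direction $\mu_k-z$ gives $\|z-\mu_k\|\le1/2$, so the factor $\chi$ in (5) equals 1.

If $a_k\ge-10$, then $\lambda\ge2$, which we excluded. If $a_k<-10$, then $s(x^\ell)>2$ because $a_k\ge-5s(x^\ell)$. Moreover $\lambda\ge0$ and $\langle\nabla a_k,x^\ell\rangle=a_k+1/s(x^\ell)<0$. The direction $-x^\ell$ then gives
$$\langle\nabla f^0,-x^\ell\rangle\le-\|x^\ell\|^2/s(x^\ell)<-\|x^\ell\|/2 ,$$
again a contradiction. So the leaf is $N-1$, and $a_{N-1}>b_0+2=6$. ∎

**Theorem 7 (lower bound).** *Let Assumption 3 hold with $n\ge C\log^2(d\rho\Delta G^2/\varepsilon^4)$. If $\rho\Delta/\varepsilon^2\ge Cn^6$ and $G/\varepsilon\ge C\kappa^2n^4$, then for every $m$,*
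$$\mathsf T(\varepsilon)\ge\frac{c}{\kappa^2n^8}\cdot\frac{\rho\Delta}{\varepsilon^2}\cdot\mathsf M(C\kappa n^4\varepsilon).$$
*This holds even when $f$ is $\rho$-smooth and $h$ is the indicator of a compact convex set of diameter $O(\Delta/\varepsilon)$.*

*Proof.* **The instance.** Put $D=2n/c_1$, $\eta=5D\varepsilon$ and $K_0=K/(C_2\kappa n^3)$, where the constant $C_2$ is fixed below. The body $K_0$, of radius $G_0$, satisfies Assumption 3 with the same $\kappa$, and $\eta\le G_0/(4\kappa)$. Lemma 5, applied to $K_0$, supplies a prior and an integer $\tau$ with
$$c\,\mathsf M(C\kappa n^4\varepsilon)/(\kappa^2n^2)\le\tau\le CdG^2/\varepsilon^2 .\tag{8}$$
Let $C_1n^3\ge1$ bound the factor $CL^2D^2$ of Lemma 6(i). Let $N$ be the largest power of two not exceeding $\rho\Delta/(25C_1^2n^6\varepsilon^2)$. The hypotheses make $N$ larger than any prescribed constant and give $L\le\sqrt n$.

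Draw $P_1,\dots,P_{N-1}$ from the prior and each $\theta_k$ uniformly from the unit sphere of its register, all independently. A sample $\xi$ consists of independent $g_k\sim P_k$ and a centered Gaussian scalar $Z$ of large variance. Set
$$\zeta_k=\frac{\Pi g_k}{5\varepsilon},\qquad\mu_k=\frac{\Pi\mu(P_k)}{5\varepsilon},\qquad S=\Big\{z\in\frac{\Pi K_0}{5\varepsilon}:\|z\|\le D\Big\}.$$
Obtain $F^0$ from $f^0$ by replacing $\langle\mu_k,\omega(z)\rangle$ with $\langle\zeta_k,\omega(z)\rangle$ in (5). With $\Lambda=5C_1n^3\varepsilon/\rho$, let
$$F(y,\xi)=5\varepsilon\Lambda F^0(y/\Lambda,\xi)+Z .$$
Let $h$ be the indicator of $\Lambda\mathcal X^0$, and start at 0. This set has diameter $O(\Delta/\varepsilon)$ and does not depend on the random draws.

Since $F^0$ is affine in the $\zeta_k$, its mean is $f^0$. By Lemma 6(i), $f$ is $\rho$-smooth with gap at most $\Delta$. The convex region $z\in2S$ contains a neighborhood of $\mathcal X^0$, and there
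$$\nabla_zF^0=z-\sum_kW_{k-1}\big[4\chi'(\|z-\mu_k\|^2)\phi_{-10,1}(a_k)(z-\mu_k)+\zeta_k\big]\in\frac{C\,\Pi K_0}{\varepsilon},$$
$$\|\nabla_xF^0\|\le C(n^3+DG_0/\varepsilon)\le Cn^3G_0/\varepsilon .$$
The ball of radius $G_0$ in $A$ lies in $\kappa K_0$, and hence $\Pi K_0\subset(1+\kappa)K_0$. Thus $\nabla F\in C\kappa n^3K_0\subset K$ once $C_2$ is large enough. So Assumptions 1–2 hold.

**What success requires.** From now on we divide all query points by $\Lambda$. If the envelope gradient at the output has norm at most $2\varepsilon$, then by (1) its proximal point satisfies the hypothesis of Lemma 6(ii). The two points are within $\varepsilon/(\rho\Lambda)\le1/5$ of each other. Hence $a_{N-1}>0$ at the output.

Let $T=\lfloor c_1(N-1)\tau/2\rfloor$. We show that a $T$-round algorithm outputs a point with $a_{N-1}>0$ with probability at most $1/2$. Treat its output as the first query of round $T+1$, and continue with dummy queries forever.

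**Only differences are informative.** Apart from $Z$, the unknown part of $F$ is bounded on $\mathbb R^d$. Replace the first value of each round by its known part plus $Z$, and keep the differences between the later values and the first. If the variance of $Z$ is large enough, this changes the law of the run by at most $1/8$ in total variation. We may therefore assume that the algorithm observes only these $m$ differences.

**An auxiliary run.** Let $F^{(k)}$ be $F^0$ with $R_j$ and $w_j$ set to zero for all $j\ge k$, and with the first term of (5) removed from leaf $k-1$. Put $F^{(N)}=F^0$. For $k<N$, two facts hold.

- We have $F^{(k)}=F^0$ at every point where $\|z-\mu_k\|\ge2$ and $a_j\le0$ for all $j\ge k$.
- Leaves $j\ge k$ have weight zero in $F^{(k)}$. So $F^{(k)}$ is affine in $\zeta_k$, with coefficients determined by the query and by $(\theta_j,\mu_j,\zeta_j)_{j<k}$.

The auxiliary run keeps a stage number $k$, initially 1, and processes the query points one at a time. While $k<N$ and the current point has $\|z-\mu_k\|<2$, it increases $k$. It then assigns that point the value of $F^{(k)}$.

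Call the run *lucky* if, during the first $T+1$ rounds, a point submitted at some stage $k$ has $a_j>0$ for some $j\ge k$. An unlucky run agrees with the true run. Until the stage exceeds $j$, the queries do not depend on $\theta_j$. The inequality $a_j>0$ forces $\langle\theta_j,x^{\ell(j)}\rangle>\|x^{\ell(j)}\|/4$. By the spherical cap bound and the choice of $n$,
$$\mathbb P(\text{lucky})\le N(T+1)(m+1)\,e^{-\lfloor\sqrt n\rfloor/32}\le1/8 .$$

**Many stages are long.** Let $t_k$ be the number of rounds that end at stage $k$, with $t_k=\infty$ if the stage never exceeds $k$. Condition on the algorithm's randomness, on all the $\theta_j$, and on $P_j$ and all its samples for $j<k$. This determines the run until stage $k$ begins, and it is independent of $P_k$.

From that moment, freeze the stage at $k$ and run for $\tau$ rounds, counting the current one. Each round makes at most $m$ linear measurements of a fresh $g_k$, in the same mode as the algorithm. The vectors $5\varepsilon z$ of the processed points form a list of size at most $\tau(m+1)\le2^{n/4}$. If $t_k<\tau$, this list has a point within $10\varepsilon=c_1\eta/n$ of $\Pi\mu(P_k)$. By Lemma 5, $t_k\ge\tau$ has conditional probability at least $c_1$.

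The number of $k<N$ with $t_k\ge\tau$ therefore dominates a $\mathrm{Bin}(N-1,c_1)$ variable. On an unlucky run whose output has $a_{N-1}>0$, the stage has reached $N$ by the end of round $T$. Then $\sum_{k<N}t_k\le T$, so at most $c_1(N-1)/2$ stages are long. By Chebyshev's inequality this has probability at most $4/(c_1(N-1))\le1/4$. The total is $1/8+1/8+1/4=1/2$, as claimed.

By Markov's inequality, an algorithm admissible for $\mathsf T(\varepsilon)$ returns an envelope gradient of norm at most $2\varepsilon$ with probability at least $3/4$. It must therefore use more than $T$ rounds with probability at least $1/4$. Hence $\mathsf T(\varepsilon)\ge cN\tau$, and (8) finishes the proof. ∎

**Remark 8.** The proof uses only that a successful output lies within $\varepsilon/\rho$ of a point with a subgradient of norm at most $2\varepsilon$. So Theorem 7 also holds for the criterion $\mathbb E\|\nabla\psi_{1/(2\rho),V}(\hat x)\|^2\le\varepsilon^2$, with any matrix $V\succeq I$ chosen by the algorithm. This includes the random metric in which [1] states its rates, when it is initialized at the identity.

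## 4 Examples

To apply the theorems it remains to estimate $\mathsf M$. By Lemma 2, a lower bound at one accuracy extends to finer accuracies.

**Proposition 9.**

*(i) Suppose a uniform point on the sphere of radius $r$ in a $k$-dimensional subspace lies in $K$ with probability at least $19/20$. Then $\mathsf M(\varepsilon)\ge ckr^2/(m\varepsilon^2)$ for $\varepsilon\le r/10$.*

*(ii) If $K$ is the unit $\ell_1$ ball, $m=1$ and $\varepsilon\le c$, then $\mathsf M(\varepsilon)$ is within a factor $C\log(2d)$ of $\varepsilon^{-2}\min\{d,\varepsilon^{-2}\}$.*

*Proof.* (i) Let $P$ be the point mass at the uniform point. After at most $k/2$ measurements, rotational invariance shows that the unmeasured component has conditional mean zero and expected squared norm at least $r^2/2$. A procedure with risk at most $r^2/4$ on $K$, with its output projected onto the ball of radius $r$, would have average risk at most $r^2/4+4r^2/20<r^2/2$. So $\mathsf M(r/2)>k/(2m)$, and Lemma 2 applies.

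(ii) For the upper bound, average $\langle u,g\rangle u$ over $t$ rounds, using random sign vectors $u$. The coordinates are bounded by 1, so the error $e$ satisfies $\mathbb E\|e\|_\infty\le\sqrt{2\log(2d)/t}$. The projection $\hat\mu$ of the average onto $K$ satisfies
$$\|\hat\mu-\mu\|^2\le\langle e,\hat\mu-\mu\rangle\le2\|e\|_\infty .$$
Together with (2), this gives the upper bound.

For the lower bound we use Assouad's method in its interactive form; compare [4, 17]. Fix $k\le d$ and $\theta\in\{\pm1\}^k$. Let $(I,w)$ have density $(1+\theta_Iw/2)/(2k)$ on $\{1,\dots,k\}\times[-1,1]$, and let $w'$ be independent and uniform on $[-1,1]^k$. Then $g=(we_I+w'/k)/2$ lies in $K$ and has mean $\theta/(12k)$.

Consider a measurement $y=\langle u,2g\rangle$, normalized so that $\max_{i\le k}|u_i|=|u_j|=1$. Let $\pi_i(y)$ be the posterior probability of $I=i$ when $\theta=0$. Revealing all coordinates of $w'$ except the $j$th can only help to guess $I$. Given $I=i$, the remaining variable $u_iw+u_jw'_j/k$ is supported in $[-2,2]$ and has density at most $\min\{k,1/|v|\}$ at $v$. Integrating this bound gives
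$$\mathbb E_0\sum_i\pi_i^2\le\mathbb E_0\max_i\pi_i\le(2+2\log(2k))/k .$$

The likelihood ratio of $y$ against $\theta=0$ is $1+\frac12\mathbb E_0[\theta_Iw\mid y]\ge\frac12$. Flipping $\theta_i$ changes it by at most $\pi_i$. So the KL divergences for the $k$ flips sum to at most $C\log(2k)/k$ per round. By the chain rule, their average after $t$ rounds is at most $Ct\log(2k)/k^2$. If $t\le ck^2/\log(2k)$, Pinsker's inequality and Assouad's lemma give risk at least $c/k$. Take $k=\min\{d,\lfloor c/\varepsilon^2\rfloor\}$ and apply Lemma 2. ∎

**Corollary 10.** *Suppose $d$, $1/\varepsilon$ and $\rho\Delta/\varepsilon^2$ are all at least $C\log^C(2+d\rho\Delta/\varepsilon^4)$. Then the last four rows of Table 1 give $\mathsf T(\varepsilon)$ up to a fixed power of this logarithm. In the last row, the constants and the power depend on $b$.*

*Proof.* Take $n=\lceil C\log^2(d\rho\Delta G^2/\varepsilon^4)\rceil$. By Theorems 4 and 7, it suffices to bound $\kappa$ and $\mathsf M$ in each case.

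- **The $\ell_2$ ball.** Here $\kappa=1$. Use (2) and Proposition 9(i) with $k=d$ and $r=1$.
- **The cube.** Vectors constant on $2n$ disjoint blocks of size $\lfloor d/(2n)\rfloor$ give $\kappa\le2\sqrt n$. Use (2) with $G=\sqrt d$, and Proposition 9(i) with $k=d$ and $r=c\sqrt{d/\log(2d)}$.
- **The $\ell_1$ ball.** Here $\kappa=\sqrt{2n}$. Use Proposition 9(ii).
- **The scaled cube.** By Section 2.2, $K=\prod_i[-i^{-b/2},i^{-b/2}]$, so $G=O_b(1)$ and $\kappa=O_b(n^{b/2})$. For the upper bound, ignore the coordinates beyond $C_b\varepsilon^{-2/(b-1)}$. Apply (2) to each remaining dyadic block $[k,2k)$, whose squared radius is at most $k^{1-b}$, with squared accuracy $c\varepsilon^2/\log(2d)$. For the lower bound, use Proposition 9(i) with $r^2=ck^{1-b}/\log(2d)$ and the largest $k\le d$ for which $r\ge10\varepsilon$. ∎

**Remark 11.** Consider $L_F$-Lipschitz losses, as assumed for ZEMA. In the range of Corollary 10, the best two-point rate for the squared envelope gradient is $\widetilde\Theta\big(L_F\sqrt{d\rho\Delta/T}\big)$. For $\ell_1$-bounded gradients, a first-order method needs $O(\rho\Delta\varepsilon^{-4})$ samples in any dimension [2]. Every two-point method needs $\widetilde\Omega(\rho\Delta\varepsilon^{-6})$ once $d\ge\varepsilon^{-2}$. So no choice of learning rates, directions or gradient estimator gives a two-point method the first-order rate on this class.

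## 5 Conclusion

For nondegenerate gradient bodies and above polylogarithmic thresholds, zeroth-order weakly convex optimization costs $\rho\Delta/\varepsilon^2$ mean estimations, up to logarithms. The norm, the metric, the number of evaluations and their adaptivity matter only through the estimation problem.

The results concern sample counts. The upper bound uses exact values, very small difference steps and unrestricted computation, and it is not a statement about ZEMA itself. We do not determine the complexity for a prescribed small diameter, in dimensions below the threshold of Theorem 7, or when old samples may be revisited.

## Appendix

### Proof of Lemma 1

For $P\in\mathcal P(\eta)$, let $P'$ be the law of $(g+w)/2$, where $g\sim P$ and $w$ is independent and uniform on $K$. Then $P'\in\mathcal P(\eta)$ and $\mu(P')=\mu(P)/2$. A procedure can generate $w$ itself. So every $t$-round procedure has risk greater than $\varepsilon^2/4$ on some $P'$.

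The densities of the $P'$ are averages of translates of one integrable function over a compact set. They therefore form a totally bounded subset of $L^1$. We may project estimates onto $K$, so that the loss is at most $4G^2$. The risk is then Lipschitz in total variation, uniformly over $t$-round procedures.

On a sufficiently fine finite net, every procedure thus has maximum risk at least $\varepsilon^2/8$. The set of risk vectors on this net is convex, because procedures may be randomized. Separating it from the set of vectors with all entries below $\varepsilon^2/8$ gives the prior. ∎

### Proof of Lemma 3

Extend $F(\cdot,\xi)$ from the $r_0$-neighborhood of $\operatorname{dom}h$ to $\mathbb R^d$ by McShane's formula, preserving the inequality of Assumption 2. Let $F_r$ be the convolution of the extension with $\mathcal N(0,r^2I)$. Then $\nabla F_r\in K$.

**The distribution.** Fix small $r,\sigma>0$ and a large integer $H\ge2$. With independent standard Gaussian vectors $Z_i$, put
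$$\varrho_i=rH^{-i},\quad s_i^2=\varrho_i^2-\varrho_{i+1}^2,\quad X_0=x,\quad X_{i+1}=X_i+s_iZ_i,\quad g_i=\nabla F_{\varrho_i}(X_i,\xi).$$
Given $\xi$, the $g_i$ form a martingale in $K$. Hence $\sum_{i<H}\mathbb E\|g_{i+1}-g_i\|^2\le G^2$.

Draw $i$ uniformly from $\{0,\dots,H-1\}$, and let $Z'$ be another standard Gaussian vector. Let $P$ be the law of $\frac12\big(g_i+\sigma Z'\mathbf 1\{\sigma Z'\in K\}\big)$. It is supported on $K$, and $2\mu(P)=\mathbb E\nabla F_r(x,\xi)$.

**The subgradient inequality.** Let $X\sim\mathcal N(x,r^2I)$ and $\gamma=\mathbb E[\nabla f(X)\mid\|X-x\|<r_0]$. Then $\|2\mu(P)-\gamma\|\le2G\,\mathbb P(\|X-x\|\ge r_0)$. Average the inequality
$$f(y)\ge f(X)+\langle\nabla f(X),y-X\rangle-\tfrac\rho2\|y-X\|^2$$
over the same conditional law, which is symmetric about $x$. This gives (3) with error at most $2Gr\sqrt d+\rho r^2d/2$. Both errors are below $\nu$ for small $r$.

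**The simulation.** By Gram–Schmidt, we may assume that the procedure uses orthonormal directions within each round. Define an *ideal* run, in which direction $u$ receives the answer $\frac12(\langle u,g_i\rangle+\sigma\upsilon)$ with a fresh $\upsilon\sim\mathcal N(0,1)$. It differs from the run on $P$ by at most $\mathbb P(\sigma Z'\notin K)$ per round in total variation.

The algorithm replaces $\langle u,g_i\rangle$ in this answer by
$$q(u)=\big(F(X_{i+1}+s_iu,\xi)-F(X_{i+1},\xi)\big)/s_i .$$
This takes $m+1$ evaluations per round, in the mode of the procedure. As $r\to0$, the probability that an evaluation leaves the $r_0$-neighborhood tends to zero uniformly in $H$. We may therefore analyze $q(u)$ for the extension.

Condition on $(\xi,i,X_i)$, and define $E(z)=F_{\varrho_{i+1}}(X_i+s_iz,\xi)/s_i-\langle g_i,z\rangle$. The Gaussian Poincaré inequality gives $\operatorname{Var}E(Z_i)\le\mathbb E\|g_{i+1}-g_i\|^2$. In the ideal run, $u$ is conditionally independent of $Z_i$. The density of $Z_i+u$ relative to that of $Z_i$ has second moment $e<4$. By Cauchy–Schwarz,
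$$\mathbb E|E(Z_i+u)-E(Z_i)|\le3\sqrt{\operatorname{Var}E(Z_i)} .$$
Also $|F-F_{\varrho_{i+1}}|\le G\sqrt d\,\varrho_{i+1}\le2G\sqrt d\,s_i/H$. Averaging over the conditioning, we find that along the ideal run
$$\mathbb E|q(u)-\langle u,g_i\rangle|\le3G/\sqrt H+4G\sqrt d/H .$$

Two Gaussians of variance $\sigma^2$ whose means differ by $\delta$ are within total variation $|\delta|/\sigma$. Couple the actual and ideal runs one measurement at a time. Each measurement adds at most $(3G/\sqrt H+4G\sqrt d/H)/\sigma$ to the probability that they separate. The number of measurements is bounded. Choosing $\sigma$ and $r$ small, and then $H$ large, makes the total error at most $\nu$. None of these choices depends on $F$. ∎
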